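# Quadratic convergence of single step methods for non-smooth compact integral equations with almost every continuous datum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterative methods for systems $x(s)+\int_\Omega U(s,t,x(t))\,dt=f(s)$. The function $U$ is Borel and satisfies the usual compactness conditions, but no continuity in the unknown is assumed. We introduce a Banach space $X$ of Hölder type that contains the range of the integral operator. For almost every continuous $f$, in the sense of prevalence, we prove that the operator is infinitely differentiable on $f+X$ and that the linearized equation is invertible at every solution. Hence a Steffensen method that uses only values of $U$ converges quadratically to each solution from nearby points of $f+X$, and so do the methods of Newton and Stirling. For the same data, a damped version converges from every point of $f+X$ for bounded Volterra equations and for a denoising model with a bounded monotone nonlinearity. An example shows that local convergence can fail for Baire generic $f$ and for an open set of smooth $f$.

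## 1 Introduction

Many models lead to an equation

$$F(x)=0 \tag{1}$$

in a space of functions, with an operator $F$ that has no derivative. It is usually solved by a single step method

$$\begin{cases}x_0\text{ given},\\ x_{n+1}=x_n-L(x_n)^{-1}F(x_n),\quad n\ge0.\end{cases} \tag{2}$$

For smooth operators, the choices $L(x)=F'(x)$ and $L(x)=F'(x-F(x))$ give the methods of Newton and Stirling, and the divided difference $L(x)=[x,x+F(x);F]$ gives that of Steffensen. If $F=F_1+F_2$ and only $F_1$ is differentiable, one can take $L(x)=F_1'(x)$, as in Zincenko's method [20], or $L(x)=F_1'(x)+[x,x+F(x);F_2]$, as in the Newton–Steffensen method [10].

Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] analyze these methods together and test them on a non-differentiable Hammerstein equation. In their local theorem an error $\varepsilon$ is reduced by a factor $v(\varepsilon)/(1-v_0(\varepsilon))$, where $v$ measures how well $L$ linearizes $F$. This bound is better than linear only if $v(0)=0$. It leaves open which non-smooth equations can be solved at the speed of smooth ones.

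The known answers require structure in the nonlinearity. Semismooth Newton and secant methods [15, 14, 4, 17] are superlinear for locally Lipschitz, semismooth nonlinearities. Recently, D. and G. Wachsmuth [18] obtained superlinear convergence for the sign function when its argument crosses zero transversally.

Our aim is to show that, for integral equations and almost every datum, no such structure is needed. We consider the Urysohn system

$$F(x)(s)=x(s)+\int_\Omega U(s,t,x(t))\,dt-f(s)=0,\qquad x:\Omega\to\mathbb R^m, \tag{3}$$

which contains the Hammerstein equation of [1]. Our basic method is Steffensen's with a constant increment. If $e_1,\dots,e_m$ is the canonical basis of $\mathbb R^m$, it reads

$$\begin{cases}h_n=\max_s|F(x_n)(s)|,\\[2pt] d_n(s)+\displaystyle\sum_{i=1}^m\int_\Omega\frac{U(s,t,x_n(t)+h_ne_i)-U(s,t,x_n(t))}{h_n}\,d_{n,i}(t)\,dt=-F(x_n)(s),\\[2pt] x_{n+1}=x_n+d_n.\end{cases} \tag{4}$$

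All iterations are stopped if $F(x_n)=0$.

We assume only the measurability and compactness conditions (A) of Section 2, so $U$ may be discontinuous everywhere in its last variable. We construct a Banach space $X$ of continuous functions such that every continuous solution lies in $f+X$. Our main results, Theorems 2 and 6, state that for almost every continuous $f$:

- $F$ is of class $C^\infty$ on $f+X$;
- $F'(x^*)$ is invertible at every solution $x^*$;
- method (4), and the methods of Newton, Stirling and Steffensen, converge quadratically to each solution from nearby points of $f+X$.

No hypothesis is placed on the solution. The exceptional set depends on $U$, and the constants depend on $f$. We make no claim for a prescribed datum, such as $f=0$ in the experiments of [1].

The mechanism is that a typical continuous function oscillates enough to average the nonlinearity. Approximate smoothing of this kind is known in control theory as dither [19]. Exact smoothing is known as regularization by noise, and the closest earlier work belongs to that subject. Following Davie [6] and Catellier and Gubinelli [3], Galeati and Gubinelli [7, 8] proved that almost every continuous perturbation gives a smooth flow to an ordinary differential equation with an irregular, even distributional, vector field. Harang and Perkowski [9] obtained this effect with a Gaussian perturbation, and [2] contains a two-parameter theory. The idea of infinite smoothing by almost every function is due to [7, 8].

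The theory in [2, 3, 7, 8, 9] concerns evolution equations and rests on Young integration. Equation (3) has no time direction, and its kernel may have an arbitrarily poor modulus of continuity. We therefore build a perturbation adapted to the kernel, with independent values on finer and finer grids. Discontinuities are handled by the semicontinuity device of [6]. Invertibility of the derivative follows from the Sard–Smale argument [16] in its prevalent form (see [12]). To our knowledge, both the smoothness theorem at this level of generality and its consequence for iterative methods are new.

Section 2 contains the smoothness theorem and the local and semilocal analysis. Section 3 treats Hammerstein and Volterra equations and shows that the exceptional set cannot be removed. Section 4 gives an application to image denoising, and Section 5 the conclusions.

## 2 Convergence analysis for almost every datum

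Let $\Omega$ be the closure of a nonempty bounded open subset of $\mathbb R^d$, and let $\mathcal C=C(\Omega,\mathbb R^m)$ with the max-norm $|\cdot|_\infty$. The function $U:\Omega\times\Omega\times\mathbb R^m\to\mathbb R^m$ is subject to the conditions (A):

- $(a_1)$ For each $s$, the function $U(s,\cdot,\cdot)$ is Borel.
- $(a_2)$ For each $s$ and $R>0$, the function $k_R(s,t)=\sup_{|y|\le R}|U(s,t,y)|$ is integrable in $t$.
- $(a_3)$ For each $s$ and $R>0$,
$$\rho_R(s,s'):=\int_\Omega\sup_{|y|\le R}|U(s,t,y)-U(s',t,y)|\,dt\to0\quad\text{as }s'\to s.$$

**Remark 1**

- *Analytic sets, that is, projections of Borel sets in Polish spaces, are universally measurable. They are stable under countable unions and intersections [13]. In particular, the suprema above are Lebesgue measurable.*
- *Together with continuity in $y$, the conditions (A) are the classical conditions for complete continuity of an Urysohn operator on $\mathcal C$.*
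- *They hold for $U=K(s,t)\Phi(t,y)$ if $s\mapsto K(s,\cdot)$ is continuous into $L^1$ and $\Phi$ is Borel and bounded on bounded sets.*

A subset of a separable Banach space $E$ is *Haar null* if it is contained in a universally measurable set $N$ for which some $E$-valued random variable $w$ satisfies $\mathbb P(f_0+w\in N)=0$ for all $f_0\in E$. *Almost every* means outside a Haar null set. Countable unions of Haar null sets are Haar null, their complements are dense, and in finite dimension they are the Lebesgue null sets [5, 11].

Fix a continuous metric $\rho$ on $\Omega$ such that $|s-s'|\le C\rho(s,s')$ and $\rho_R\le C_R\rho$ for every $R$. One choice is

$$\rho(s,s')=|s-s'|+\sum_{R=1}^\infty2^{-R}\frac{\rho_R(s,s')}{1+\max\rho_R}.$$

Define

$$\|u\|_Z=|u|_\infty+\sup_{s\ne s'}\frac{|u(s)-u(s')|}{\rho(s,s')},\qquad \|u\|=|u|_\infty+\sup_{s\ne s'}\frac{|u(s)-u(s')|}{\rho(s,s')^{1/2}}.$$

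Let $Z=\{u\in\mathcal C:\|u\|_Z<\infty\}$, and let $X$ be the closure of $Z$ in the norm $\|\cdot\|$. Let $X_0$ be the corresponding space of scalar functions, which is a Banach algebra. We have

$$\|u\|\le3\,|u|_\infty^{1/2}\|u\|_Z^{1/2}. \tag{5}$$

By the Arzelà–Ascoli theorem, closed balls of $X$ are relatively compact in $\mathcal C$. By (5), closed balls of $Z$ are compact in $X$. Thus $X$ is separable. It contains the Lipschitz functions, so it is dense in $\mathcal C$. We write $B_j$ for the closed ball of $X$ with center $0$ and radius $j$.

For $x\in\mathcal C$ and a continuous scalar function $\varphi$, set

$$(\mathcal G(x)\varphi)(s)=\int_\Omega U(s,t,x(t))\varphi(t)\,dt,\qquad G(x)=\mathcal G(x)1,$$

so that $F(x)=x+G(x)-f$. The conditions (A) give

$$\|\mathcal G(x)\varphi\|_Z\le C_R|\varphi|_\infty\quad\text{if }|x|_\infty\le R. \tag{6}$$

We regard $\mathcal G(x)$ as an element of $\mathfrak L(X_0,X)$. By (6), every solution of (3) in $\mathcal C$ lies in $f+X$, and $F$ maps $f+X$ into $X$. Derivatives of $F$, $G$ and $\mathcal G$ are always Fréchet derivatives on this affine space.

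### 2.1 Smoothness of the operator

For $r\ge1$, let $\Gamma_r$ be the set of $f\in\mathcal C$ with the following two properties. First, the map $H(u)=\mathcal G(f+u)$ is of class $C^r$ on $X$, and its derivatives of orders $0,\dots,r$ are Lipschitz on bounded sets. Second,

$$G'(x)(\varphi v)=(\mathcal G'(x)v)\varphi\qquad(x\in f+X,\ v\in X,\ \varphi\in X_0). \tag{7}$$

Clearly $\Gamma_r+X=\Gamma_r$.

**Theorem 2** *Assume the conditions (A). Then almost every $f\in\mathcal C$ belongs to $\Gamma_r$ for all $r$. In particular, $F:f+X\to X$ is of class $C^\infty$, and each derivative is bounded on bounded sets.*

We need two lemmas.

**Lemma 3** *The complement of $\Gamma_r$ is analytic.*

**Proof** Write $\delta_vH(u)=H(u+v)-H(u)$. We claim that the first property in the definition of $\Gamma_r$ is equivalent to the following one: for every $l\in\mathbb N$ there is $M\in\mathbb N$ such that

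$$\|\delta_{v_1}\cdots\delta_{v_q}H(u)\|\le M\|v_1\|\cdots\|v_q\|\qquad(1\le q\le r+1;\ u,v_i\in B_l). \tag{8}$$

Necessity follows from the mean value theorem. Conversely, assume (8) and use the identity $\delta_{v+v'}-\delta_v-\delta_{v'}=\delta_v\delta_{v'}$. With $v=v'$, it shows that $2^k\delta_{v/2^k}H(u)$ has a limit $D(u)v$, and that $\|\delta_vH(u)-D(u)v\|\le M\|v\|^2$. With general $v,v'$, it shows that $D(u)$ is additive. The case $q=1$ of (8) shows that $D(u)$ is bounded, hence linear. So $H'=D$, and $H'$ satisfies (8) with $r-1$ in place of $r$. The claim follows by induction.

By Fubini's theorem, $(\mathcal G(x)\varphi)(s)$ is a Borel function of $(x,\varphi)$. The norm in (8) can be computed with countably many $\varphi,s,s'$, so it is a Borel function of $(f,u,v_1,\dots,v_q)$. Identity (7), written as a limit of difference quotients, is also a Borel condition on $(f,u,v,\varphi)$. Thus the complement of $\Gamma_r$ is obtained from projections of Borel sets by countable unions and intersections. □

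Fix a smooth probability density $\omega$ supported in the unit ball of $\mathbb R^m$, and put

$$P_ag(t,y)=\int g(t,y+az)\,\omega(z)\,dz.$$

**Lemma 4** *Let $k\in L^1(\Omega)$ be positive and let $a,\varepsilon,\eta>0$. There is a random Lipschitz function $w$, with $|w|_\infty\le a$, such that*

$$\mathbb P\left(\left|\int_\Omega g(t,x(t)+w(t))\,dt-\int_\Omega P_ag(t,x(t))\,dt\right|>\varepsilon\right)\le\eta \tag{9}$$

*for each $x\in\mathcal C$ and each real Borel function $g$ with $|g(t,y)|\le k(t)$.*

**Proof** Consider the cubes $Q$ of a grid of side $1/N$ that meet $\Omega$. Let $Q'$ be the concentric cube of side $(1-\theta)/N$. Choose $0\le\chi_Q\le1$ equal to $1$ on $Q'$, vanishing outside $Q$, and with Lipschitz constant at most $2N/\theta$. Set $w=a\sum_Q\zeta_Q\chi_Q$, where the $\zeta_Q$ are independent with density $\omega$.

The set $E=\Omega\setminus\bigcup Q'$ has measure at most $C\theta$, with $C$ independent of $N$. Put $k_Q=\int_{Q\cap\Omega}k$. For small $\theta$ and large $N$,

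$$2\int_Ek\le\frac\varepsilon2,\qquad 2\exp\left(-\frac{\varepsilon^2}{8\|k\|_{L^1}\max_Qk_Q}\right)\le\eta. \tag{10}$$

The set $E$ then contributes at most $\varepsilon/2$ to the difference in (9). The variables $\int_{Q'\cap\Omega}g(t,x(t)+a\zeta_Q)\,dt$ are independent, are bounded in modulus by $k_Q$, and have means $\int_{Q'\cap\Omega}P_ag(t,x(t))\,dt$. By Hoeffding's inequality, their sum deviates from its mean by more than $\varepsilon/2$ with probability at most $2\exp(-\varepsilon^2/(8\sum k_Q^2))\le\eta$. □

**Proof of Theorem 2** On a bounded subset of $f+X$, the operator $\mathcal G$ agrees with the one defined by $U\mathbf 1_{\{|y|\le R\}}$ for a large integer $R$. It is therefore enough to treat each of these countably many functions, keeping the same $\rho$. We assume from now on that $U=0$ for $|y|>R$, and write $k=k_R$. Put $a_j=j^{-2}$. Constants $C$ do not depend on $j$.

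*Step 1: the perturbation.* By compactness, there are increasing sequences of finite sets $S_j$, $Y_j$, $V_j$ such that:

- $S_j$ is a $2^{-j}$-net of $\Omega$ for the metric $\rho$;
- $Y_j$ is a $2^{-j}$-net of the unit ball of $X_0$ for the max-norm;
- $V_j\subset B_j$, and $V_j\cap B_l$ is a $2^{-j}$-net of $B_l$ for the max-norm, for $l=1,\dots,j$.

Each net is taken inside the set that it approximates. By Lusin's theorem, there is a relatively open set $O_j\subset\Omega\times\mathbb R^m$, of measure at most $2^{-j}a_j^m$, such that for every $s\in S_j$ the restriction of $U(s,\cdot,\cdot)$ to the complement of $O_j$ is continuous.

Let $\mathcal F_j$ be the finite family of functions

$$U_i(s,t,y)\varphi(t)\quad(i\le m,\ s\in S_j,\ \varphi\in Y_j),\qquad \mathbf 1_{O_l}(t,y)\quad(l\le j).$$

These families increase with $j$, and each member satisfies $\int\sup_y|g(t,y)|\,dt\le C$. Apply Lemma 4 with the majorant $1+\max_{s\in S_j}k(s,\cdot)$ and with

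$$a=a_j,\qquad\varepsilon=2^{-j},\qquad\eta=2^{-j}/(\#\mathcal F_j\,\#V_j).$$

We obtain random functions $w_j$, which we take independent. The series $w=\sum w_j$ converges uniformly. Fix $f_0\in\mathcal C$ and set $f=f_0+w$. By Lemma 3, it suffices to prove that almost surely $f\in\Gamma_r$ for all $r$.

Define

$$I_g(u)=\int_\Omega g(t,f+u)\,dt,\qquad I_{g,j}(u)=\int_\Omega P_{a_j}g(t,f-w_j+u)\,dt.$$

Since $f-w_j$ is independent of $w_j$, we can apply (9) conditionally on $f-w_j$. By the Borel–Cantelli lemma, almost surely there is $J$ such that

$$|I_g(u)-I_{g,j}(u)|\le2^{-j}\qquad(j\ge J,\ g\in\mathcal F_j,\ u\in V_j). \tag{11}$$

We fix such an outcome. The rest of the proof is deterministic, with $j\ge J$.

*Step 2: a dense set of arguments.* The functional $I_{g,l}$ is Lipschitz for the max-norm, with constant $C/a_l$. Let $g\in\mathcal F_j$ and $l\ge j$. By (11), $|I_{g,l+1}-I_{g,l}|\le2^{1-l}$ on $V_l$. Hence $|I_{g,l+1}-I_{g,l}|\le C2^{-l}/a_l$ on $B_l$.

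If $u\in V:=\bigcup V_l$, then $I_{g,l}(u)\to I_g(u)$ by (11). Summing over $l\ge j$ gives

$$|I_g(u)-I_{g,j}(u)|\le C2^{-j}/a_j\qquad(g\in\mathcal F_j,\ u\in V\cap B_j). \tag{12}$$

The set $V\cap B_j$ is dense in $B_j$ for the max-norm.

*Step 3: all arguments.* For $g=\mathbf 1_{O_j}$ we have $I_{g,j}\le(\max\omega)\,a_j^{-m}|O_j|\le C2^{-j}$. As $O_j$ is open, Fatou's lemma shows that $I_g$ is lower semicontinuous for the max-norm. Therefore (12) implies

$$\big|\{t:(t,f(t)+u(t))\in O_j\}\big|\le C2^{-j}/a_j\quad\text{for every }u\in B_j. \tag{13}$$

Now let $g=U_i(s,\cdot,\cdot)\varphi\in\mathcal F_j$, and let $u_n\to u$ uniformly, with $u_n,u\in B_j$. Fix $l\ge j$. Let $E_n$ be the set of $t$ for which $(t,f(t)+u_n(t))$ or $(t,f(t)+u(t))$ belongs to $O_l$. By (13), $|E_n|\le C2^{-l}/a_l$. By the choice of $O_l$,

$$\mathbf 1_{\Omega\setminus E_n}(t)\,\big|g(t,f(t)+u_n(t))-g(t,f(t)+u(t))\big|\to0$$

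for each $t$. Dominated convergence gives

$$\limsup_n|I_g(u_n)-I_g(u)|\le2\sup\left\{\int_Ek(s,t)\,dt:\ |E|\le C2^{-l}/a_l\right\}.$$

The right-hand side tends to $0$ as $l\to\infty$. Thus $I_g$ is continuous on $B_j$ for the max-norm, and (12) holds for this $g$ on all of $B_j$.

*Step 4: approximation by smooth operators.* Define

$$(H_j(u)\varphi)(s)=\int_\Omega P_{a_j}U(s,t,f-w_j+u)\,\varphi(t)\,dt.$$

The $y$-derivatives of order $q\ge0$ of $P_{a_j}U$ satisfy the bounds in $(a_2)$ and $(a_3)$, for all $y$, with an extra factor $C_qa_j^{-q}$. By Taylor's formula, $H_j:X\to\mathfrak L(X_0,X)$ is of class $C^\infty$, with $\|H_j^{(q)}\|\le C_qa_j^{-q}$. Differentiation under the integral shows that $H_j$ satisfies the analogue of (7).

Both $H(u)\varphi$ and $H_j(u)\varphi$ have $Z$-norm at most $C|\varphi|_\infty$. Replacing $s$ and $\varphi$ by their nearest points in $S_j$ and $Y_j$, we obtain from Step 3

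$$|(H(u)-H_j(u))\varphi|_\infty\le C2^{-j}/a_j\qquad(u\in B_j,\ \|\varphi\|\le1).$$

Then (5) yields

$$\|H(u)-H_j(u)\|\le C(2^{-j}/a_j)^{1/2}\qquad(u\in B_j). \tag{14}$$

*Step 5: convergence of the derivatives.* For $q<j$, let $\mu_{q,j}$ be the supremum of $\|(H_{j+1}-H_j)^{(q)}\|$ on $B_{j-q}$. We claim that

$$\mu_{q,j}\le C_q\,2^{-j/2^{q+1}}a_j^{-q-1}. \tag{15}$$

For $q=0$ this follows from (14). For $q\ge1$ and $0<\tau\le1$, Taylor's formula for the derivative of order $q-1$ gives

$$\mu_{q,j}\le2\mu_{q-1,j}/\tau+C_q\tau a_j^{-q-1}.$$

The choice $\tau=2^{-j/2^{q+1}}$ completes the induction.

Since $a_j=j^{-2}$, the right-hand side of (15) is summable in $j$ for every $q$. Hence $H_j\to H$ together with all derivatives, uniformly on bounded sets. So $H$ is smooth, its derivatives are bounded on bounded sets, and (7) passes to the limit. □

### 2.2 Local convergence

Let $f\in\Gamma_1$. For $x\in f+X$ and $h>0$, define

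$$T_h(x)v=\frac1h\sum_{i=1}^m\big(\mathcal G(x+he_i)-\mathcal G(x)\big)v_i.$$

Method (4) is (2) with $L(x)=I+T_h(x)$ and $h=|F(x)|_\infty$. By (7), $G'(x)v=\sum_i(\mathcal G'(x)e_i)v_i$. Therefore

$$\|T_h(x)-G'(x)\|\le Ch\quad\text{for }x\text{ and }h\text{ in bounded sets}. \tag{16}$$

By (6), $T_h(x)$ is bounded from $\mathcal C$ to $Z$, so it is compact on $X$. By (16), $G'(x)$ is compact too. Thus $F'(x)$ is a Fredholm operator of index zero.

Let $\Sigma$ be the set of $f\in\Gamma_1$ for which (3) has a solution where $F'$ is not invertible.

**Lemma 5** *The set $\Sigma$ is universally measurable, and there is an $X$-valued random variable $g$ such that $\mathbb P(f_0+g\in\Sigma)=0$ for all $f_0\in\mathcal C$.*

**Proof** A datum $f\in\Gamma_1$ belongs to $\Sigma$ exactly when there are $u,v\in X$, $v\ne0$, with $F(f+u)=0$ and $nF(f+u+v/n)\to0$. So $\Sigma$ is the intersection of $\Gamma_1$ with an analytic set.

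Choose linearly independent unit vectors $v_1,v_2,\dots$ with dense span in $X$, and let $E_n$ be the span of the first $n$. Put $g=\sum2^{-i}c_iv_i$, with $c_i$ independent and uniform on $[-1,1]$.

If $f_0\notin\Gamma_1$, then $f_0+g\notin\Gamma_1$ and there is nothing to prove. If $f_0\in\Gamma_1$, consider the $C^1$ map $\Theta(u)=u+G(f_0+u)$. Then $f_0+g\in\Sigma$ means that $g=\Theta(u)$ for some $u$ with $\Theta'(u)$ singular.

The sets $W_n=\{u:\Theta'(u)X+E_n=X\}$ are open. They cover $X$, because the range of $\Theta'(u)$ is closed and has finite codimension. Fix $n$ and condition on $g'=\sum_{i>n}2^{-i}c_iv_i$. By the implicit function theorem,

$$\mathcal M=\{(u,e)\in W_n\times E_n:\ \Theta(u)-e=g'\}$$

is empty or a separable $C^1$ manifold of dimension $n$.

If $(u,e)\in\mathcal M$ and $\Theta'(u)v=0$ with $v\neq0$, then $(v,0)$ is tangent to $\mathcal M$. Hence $e$ is a critical value of the projection $\mathcal M\to E_n$. By Sard's theorem for $C^1$ maps in equal dimensions, these values form a Lebesgue null set. Since $g-g'$ has a density on $E_n$, almost surely no singular point of $W_n$ is mapped to $g$. We conclude by taking the union over $n$. □

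We call $L$ *consistent* if on each bounded subset of $f+X$ there is $c$ such that

$$\|L(x)-F'(x)\|\le c\|F(x)\|\quad\text{whenever }F(x)\ne0. \tag{17}$$

By (16), method (4) is consistent. Since $F'$ is Lipschitz on bounded sets, so are the choices $F'(x)$, $F'(x-F(x))$ and $[x-aF(x),x+bF(x);F]$, where $a,b\in\mathbb R$ and

$$[y,z;F]=\int_0^1F'(y+\theta(z-y))\,d\theta.$$

**Theorem 6** *Assume the conditions (A). For every $f\in\Gamma_1\setminus\Sigma$, and hence for almost every $f\in\mathcal C$, the following statements hold.*

*(i) The derivative $F'(x^*)$ is invertible at every solution $x^*\in\mathcal C$ of (3), and each bounded subset of $\mathcal C$ contains finitely many solutions.*

*(ii) Let $x^*$ be a solution and let $L$ be consistent. There are $r,\kappa>0$ such that, for every $x_0\in f+X$ with $\|x_0-x^*\|<r$, method (2) is well defined, converges to $x^*$, and satisfies*

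$$\|x_{n+1}-x^*\|\le\kappa\|x_n-x^*\|^2. \tag{18}$$

*(iii) The set of solutions is finite and nonempty if, in addition,*

$$b_0:=\sup_s\int_\Omega\sup_{y\in\mathbb R^m}|U(s,t,y)|\,dt<\infty. \tag{19}$$

**Proof** Almost every $f$ lies in $\Gamma_1\setminus\Sigma$ by Theorem 2 and Lemma 5.

(i) Invertibility holds because $f\notin\Sigma$. By the inverse function theorem, the solutions are isolated in $f+X$. Those with $|x|_\infty\le R$ form a closed set, and they satisfy $\|x-f\|_Z\le C_R$ by (6). This set is compact and discrete, hence finite.

(ii) The argument is now the classical one. Let $\beta=\|F'(x^*)^{-1}\|$. On the unit ball about $x^*$, let $M$ be a Lipschitz constant of $F$ and $F'$, and let $c$ be as in (17). Put $\kappa=2\beta(c+1)M$ and $r=\min\{1,1/(2\kappa)\}$.

If $\varepsilon=\|x_n-x^*\|<r$, then $\|L(x_n)-F'(x^*)\|\le(c+1)M\varepsilon\le1/(2\beta)$. The Banach lemma gives $\|L(x_n)^{-1}\|\le2\beta$. From

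$$L(x_n)(x_{n+1}-x^*)=(L(x_n)-F'(x_n))(x_n-x^*)+F'(x_n)(x_n-x^*)-F(x_n)$$

we get $\|x_{n+1}-x^*\|\le2\beta(cM+M/2)\varepsilon^2\le\kappa\varepsilon^2\le\varepsilon/2$. The iteration cannot stop at another solution, since $\|F(x_n)\|\ge\varepsilon/\beta-M\varepsilon^2/2>0$ for $0<\varepsilon<r$.

(iii) Let $R=|f|_\infty+b_0$. The set $\{u:|u|_\infty\le b_0,\ \|u\|_Z\le C_R\}$ is convex and compact in $X$. The continuous map $u\mapsto-G(f+u)$ sends it into itself, so Schauder's theorem gives a solution. All solutions satisfy $|x|_\infty\le R$, and (i) applies. □

**Remark 7**

- *Method (4) makes no reference to $X$. Since $T_h(x)$ maps $\mathcal C$ into $Z$, its linear equation has the same solutions in $\mathcal C$ and in $X$.*
- *By (5), a starting point with $\|x_0-f\|_Z$ below a given bound only needs to be close to $x^*$ in the max-norm. If $U$ is continuous in $y$, then $G$ is continuous on $\mathcal C$, and $x_0=f-G(z)$ is admissible for every $z$ in a max-norm ball about $x^*$.*
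- *Suppose that $U=U_1+U_2$, where both terms satisfy (A), and that $\rho$ is chosen for both. Applying Theorem 2 to each term shows that the Newton–Steffensen method is consistent for almost every $f$. Methods that discard $F_2$ in $L$, such as Zincenko's, are not consistent in general.*
- *For $m=1$, identity (7) gives $[y,z;G]((z-y)\varphi)=(\mathcal G(z)-\mathcal G(y))\varphi$. Thus, on multiples of $z-y$, this divided difference is the integral operator whose kernel is the usual pointwise difference quotient of $U$.*

For Hölder kernels, the data can also be taken Hölder continuous. Let $\mathcal C^\delta$ denote the closure of the Lipschitz functions in the Hölder norm of exponent $\delta$.

**Theorem 8** *Assume the conditions (A), and suppose that we can take $\rho(s,s')=|s-s'|^\alpha$ with $0<\alpha\le1$. Suppose also that, for some $p>1$, $\sup_s\|k_R(s,\cdot)\|_{L^p}<\infty$ for every $R$. There is $\delta_0=\delta_0(d,\alpha,p)>0$ such that, for $0<\delta<\delta_0$, almost every $f\in\mathcal C^\delta$ belongs to $\Gamma_1\setminus\Sigma$. Hence Theorem 6 applies to almost every $f\in\mathcal C^\delta$.*

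**Proof** We repeat the proof of Theorem 2 with $a_j=2^{-j/25}$. Estimates (11)–(15) are unchanged, and (15) is summable for $q\le2$. So $f_0+w\in\Gamma_1$ almost surely. It remains to arrange that $w\in\mathcal C^\delta$.

Call a sequence *moderate* if it is $O(2^{\nu j})$ for some $\nu$ depending only on $d,\alpha,p$. We can take $\#S_j$ moderate. An element of $B_j$ is determined up to $2^{-j}$ by its rounded values at a moderate number of points. Hence we can take $\log\#V_j$ and $\log\#Y_j$ moderate, and then $\log(1/\eta)$ is moderate in Step 1.

The majorant used in Step 1 has moderate $L^p$ norm. By Hölder's inequality, (10) can be satisfied with $1/\theta$ and $N$ moderate. Thus $w_j$ has Lipschitz constant at most $Ca_j2^{\nu j}$, with $\nu=\nu(d,\alpha,p)$. Its $\mathcal C^\delta$ norm is at most $Ca_j2^{\nu\delta j}$, which is summable for $\delta<1/(25\nu)$.

Finally, $X\subset\mathcal C^\delta$ for $\delta\le\alpha/2$, so Lemma 5 applies in $\mathcal C^\delta$. □

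### 2.3 Semilocal and global convergence

To enlarge the set of admissible starting points we damp method (4). Let $f\in\Gamma_1$. Given $x_n$, we try $\lambda=1,\frac12,\frac14,\dots$, and set $L=I+T_h(x_n)$ with $h=\lambda|F(x_n)|_\infty$. We accept the first $\lambda$ for which $L$ is invertible and

$$x_{n+1}=x_n-\lambda L^{-1}F(x_n)\quad\text{satisfies}\quad\|F(x_{n+1})\|\le(1-\lambda/2)\|F(x_n)\|. \tag{20}$$

The initial guess $x_0\in f+X$ is subject to the conditions (H):

- $(h_1)$ The set $D=\{x\in f+X:\|F(x)\|\le\|F(x_0)\|\}$ is bounded.
- $(h_2)$ There is $\beta\ge1$ such that $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le\beta$ for all $x\in D$.

Choose $M\ge1$ that is both a Lipschitz constant of $F'$ and a constant for (16), for $x$ within distance $1$ of $D$ and $h\le1$. Put $\tau=1/(8M\beta^2)$ and $\eta_n=\|F(x_n)\|$.

Suppose that $x_n\in D$ and $\lambda\eta_n\le\tau$. Then $\|L-F'(x_n)\|\le M\lambda\eta_n\le1/(2\beta)$. So $\|L^{-1}\|\le2\beta$, and the trial step has length at most $2\beta\lambda\eta_n\le1$. Taylor's formula gives

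$$\|F(x_n-\lambda L^{-1}F(x_n))\|\le(1-\lambda)\eta_n+4M\beta^2\lambda^2\eta_n^2\le(1-\lambda/2)\eta_n.$$

Hence some $\lambda$ is accepted, and either $\lambda=1$ or $2\lambda\eta_n>\tau$.

While $\eta_n>\tau$, each step therefore lowers the residual by at least $\tau/4$. Once $\eta_n\le\tau$, all steps are undamped and $\eta_{n+1}\le4M\beta^2\eta_n^2\le\eta_n/2$. The steps are then summable, so $x_n$ converges to a solution $x^*\in D$. By $(h_2)$, the proof of Theorem 6(ii) applies at $x^*$. We have proved the following result.

**Theorem 9** *Assume the conditions (A) and (H), with $f\in\Gamma_1$. Then method (20) is well defined and converges to a solution of (3). After at most $\lceil4\|F(x_0)\|/\tau\rceil$ steps it coincides with method (4), and (18) holds for all large $n$.*

The conditions (H) can be checked on the difference quotients of $U$, without knowing $F'$.

**Corollary 10** *Assume (A) and (19), and let $f\in\Gamma_1$. Suppose that no operator $T_h(x)$, with $h>0$ and $x\in f+X$, has an eigenvalue in the complex disc $|z+1|<1/2$. Then (3) has exactly one solution in $\mathcal C$, and Theorem 9 applies to every $x_0\in f+X$.*

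**Proof** We have $x-f=F(x)-G(x)$. If $F(x)$ is bounded in $X$, then $x$ is bounded in $\mathcal C$ by (19), and $G(x)$ is bounded in $Z$ by (6). This proves $(h_1)$ and shows that $F:f+X\to X$ is proper.

For fixed $h$, the operators $T_h(x)$, $x\in D$, form a bounded subset of $\mathfrak L(\mathcal C,Z)$. The inclusions $X\subset\mathcal C$ and $Z\subset X$ are compact, so by the Arzelà–Ascoli theorem this family is totally bounded in $\mathfrak L(X,X)$. By (16), the closure $\mathcal T$ of $\{G'(x):x\in D\}$ is compact.

Each $T\in\mathcal T$ is a compact operator and a limit of operators $T_h(x)$. If $I+T$ were singular, $-1$ would be an isolated eigenvalue of $T$. By continuity of the Riesz projection, some $T_h(x)$ would have an eigenvalue in the excluded disc. So $I+T$ is invertible for all $T\in\mathcal T$, and compactness of $\mathcal T$ gives $(h_2)$.

Since $x_0$ is arbitrary, $F$ is a proper local diffeomorphism from $f+X$ to $X$. By the global inversion theorem of Banach and Mazur, it is bijective. □

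## 3 Hammerstein and Volterra equations

We first return to the equation of [1],

$$x(s)+\int_0^1K(s,t)\Phi(x(t))\,dt=f(s), \tag{21}$$

with $K$ the Green function of $[0,1]$. Here we can take $\rho(s,s')=|s-s'|$, so $X=\mathcal C^{1/2}$. Theorems 6 and 8 apply to every locally bounded Borel function $\Phi$. This includes the function $y^3+|y|$ of [1], nowhere differentiable functions, and indicators of arbitrary Borel sets.

For Volterra equations the convergence is global.

**Corollary 11** *Let $\Omega=[a,b]$. Assume (A) and (19), and suppose that $U(s,t,y)=0$ for $t>s$. For almost every $f\in\mathcal C$, equation (3) has exactly one continuous solution. Method (20) converges to it from every $x_0\in f+X$, eventually quadratically.*

**Proof** We apply Theorem 2 and Corollary 10. The kernel of $T_h(x)$ vanishes for $t>s$ and is bounded by $Ck_R(s,t)$ for some $C,R$. The functions $k_R(s,\cdot)$ form a compact subset of $L^1$, so they are uniformly integrable.

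Let $T_h(x)v=zv$ with $z\ne0$. Choose $\ell>0$ such that $C\int_Ek_R(s,t)\,dt\le|z|/2$ for all $s$ and all intervals $E$ of length at most $\ell$. The maximum of $|v|$ on $[a,a+\ell]$ is then at most half of itself, so it is zero. Repeating the argument on successive intervals gives $v=0$. □

The next example shows the limits of these results.

**Proposition 12** *In (21), take $K\equiv1$ and $\Phi(y)=\sum_{j\ge1}b^{-j/4}\cos(2\pi b^jy)$, with $b=10^8$.*

*(i) For no $f$ and no solution $x^*$ does a bound $|F(x)|_\infty\le C|x-x^*|_\infty$ hold in a neighborhood of $x^*$ in $\mathcal C$.*

*(ii) The equation has a non-isolated solution for every $f$ in a residual subset of $\mathcal C$. The same holds for every $f\in C^\infty[0,1]$ with exactly one critical point, if this point is interior and nondegenerate.*

**Proof** The solutions are the functions $f+c$, where $c\in\mathbb R$ is a zero of

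$$\phi(c)=c+\operatorname{Re}\sum_j\gamma_je^{2\pi ib^jc},\qquad\gamma_j=b^{-j/4}\int_0^1e^{2\pi ib^jf(t)}\,dt.$$

Suppose that $\Lambda=\limsup b^{j\theta}|\gamma_j|\in(0,\infty)$, with $\theta=1/4$ or $\theta=3/4$. Then $|\gamma_l|\le2\Lambda b^{-l\theta}$ for large $l$, and $|\gamma_j|\ge\Lambda b^{-j\theta}/2$ for infinitely many $j$.

For such $j$ and any $c$, choose $c_-\in[c-b^{-j},c)$ and $c_+\in(c,c+b^{-j}]$ at which the $j$-th term equals $|\gamma_j|$ and $-|\gamma_j|$, respectively. We estimate the lower terms by their derivatives and the higher terms by their amplitudes. For large $j$ of this kind, uniformly in $c$,

$$\phi(c_-)-\phi(c_+)\ge\Lambda b^{-j\theta}\left(1-\frac{8\pi}{b^{1-\theta}-1}-\frac4{b^\theta-1}\right)-O(b^{-j})\ge\frac\Lambda2b^{-j\theta}. \tag{22}$$

Since $\phi(c)\to\pm\infty$ as $c\to\pm\infty$, a finite zero set would contain a point with $\phi<0$ immediately to its left and $\phi>0$ immediately to its right. This contradicts (22). So the zero set is compact and infinite, and it has a non-isolated point.

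To prove (ii), consider for each $J$ the set of $f$ such that $|\int e^{2\pi ib^jf}|>1/2$ for some $j\ge J$. It is open. It is dense, because any $f$ can be approximated uniformly by continuous functions that, for some large $j$, take values in $b^{-j}\mathbb Z$ outside a set of measure less than $1/4$. On the intersection of these sets the argument above applies with $\theta=1/4$. For the smooth data, stationary phase gives $|\int e^{i\xi f}|\sim c_f\xi^{-1/2}$ with $c_f>0$, and the argument applies with $\theta=3/4$.

To prove (i), use (22) with $\gamma_j=b^{-j/4}$. It gives $\Phi(c_-)-\Phi(c_+)\ge b^{-j/4}/2$ for all large $j$. Apply this with $c=x^*(t)$, and approximate the measurable functions $c_\pm-x^*$ almost everywhere by continuous functions $v_\pm$ with $|v_\pm|_\infty\le b^{-j}$. We obtain $F(x^*+v_-)-F(x^*+v_+)\ge b^{-j/4}/4$, which contradicts the bound as $j\to\infty$. □

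The bound in (i) follows from the local conditions of [1] when they are posed in $\mathcal C$. In this example those conditions hold for no datum, while Theorem 6 gives quadratic convergence for almost every datum.

No method (2) converges locally to a non-isolated solution. By (ii), "almost every" can therefore not be replaced by "Baire generic", and $\mathcal C$ cannot be replaced by $C^\infty$.

The integral is also essential. If it is replaced by a one-node quadrature, then $|\gamma_j|=b^{-j/4}$ for every $f$, and (22) again gives a non-isolated solution. Our theorems concern the integral equation itself, and do not extend in general to a fixed discretization.

## 4 A denoising model with a non-smooth fidelity term

Rough data arise naturally when $f$ is a noisy image. The linear model in [1] combines the Dirichlet energy with a quadratic fidelity term. For impulsive noise, one replaces the latter by a robust term $\int\Psi(f-u)$. With $\psi=\Psi'$ and Dirichlet conditions on a smooth domain, the Euler–Lagrange equation is

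$$-\Delta u=\psi(f-u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{23}$$

The $L^1$ fidelity gives $\psi(y)=\mu\operatorname{sign}y$, with $\mu>0$. The truncated quadratic fidelity gives $\psi(y)=\mu y\mathbf 1_{\{|y|<1\}}$. Both functions are discontinuous.

Let $K$ be the Green operator. With $x=f-u$, problem (23) becomes $x+K\psi(x)=f$. One step of method (4) solves the linear problem

$$-\Delta u_{n+1}+q_n(u_{n+1}-u_n)=\psi(f-u_n),\qquad u_{n+1}|_{\partial\Omega}=0, \tag{24}$$

where

$$q_n=\frac{\psi(f-u_n+h_n)-\psi(f-u_n)}{h_n},\qquad h_n=|u_n-K\psi(f-u_n)|_\infty.$$

There is no regularization parameter to choose.

**Corollary 13** *Let $\psi$ be a bounded Borel function. The following holds for almost every $f\in\mathcal C$, and for almost every $f\in\mathcal C^\delta$ if $\delta>0$ is small enough, depending only on $d$.*

*Problem (23) has a finite, nonzero number of solutions. Iteration (24) converges quadratically to each of them in $\mathcal C^{1/2}$, from all starting points close enough in that space. If $\psi$ is nondecreasing, the solution is unique, and the damped iteration converges to it from every $u_0\in\mathcal C^{1/2}$, eventually quadratically.*

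**Proof** By elliptic regularity, $K$ is bounded from $L^\infty$ to the Lipschitz functions, and from $L^{d+1}$ to $\mathcal C$. By duality, its kernel satisfies

$$\|K(s,\cdot)-K(s',\cdot)\|_{L^1}\le C|s-s'|,\qquad\sup_s\|K(s,\cdot)\|_{L^{1+1/d}}<\infty.$$

Thus (19) holds, and Theorems 6 and 8 apply with $\rho(s,s')=|s-s'|$.

If $\psi$ is nondecreasing, then $T_h(x)v=K(qv)$ with a bounded function $q\ge0$. An eigenfunction $v$ with eigenvalue $z\ne0$ belongs to $H_0^1$ and satisfies $z\int|\nabla v|^2=\int q|v|^2$. Hence $z>0$, and Corollary 10 applies. □

For $\psi=\mu\operatorname{sign}$, equation (23) implies the optimality condition of the strictly convex functional $\frac12\int|\nabla u|^2+\mu\int|f-u|$ on $H_0^1$. The limit is therefore its exact minimizer. The total variation model of [1] is not covered, since its non-smooth term lies in the principal part.

## 5 Conclusions

For integral equations that satisfy the conditions (A), and for almost every continuous datum, a lack of smoothness in the nonlinearity does not lower the order of Newton and Steffensen methods. The operator is infinitely differentiable on an affine space that contains all the solutions, every solution is regular, and all consistent single step methods converge locally and quadratically in that space. The smoothing comes from the oscillation of the datum, and it can be absent for smooth or Baire generic data. We have not estimated how the convergence radius depends on the datum, and we have not determined the best exponent $\delta_0$ in Theorem 8.
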